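\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\simplex}{\Delta^\circ}
\newcommand{\IND}{\textup{(A3$^-$)}}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Fl}{Fl}

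\title{Dictatorship and Constant Elasticity\\ in the Arrovian Design of Automated Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch=3em
\maketitle

\begin{abstract}
Liquidity providers can fairly aggregate their preferred weighted-product pools.
Feys (2026) asked what happens on the full space of $C^2$, increasing, concave, homogeneous trading functions.
We answer this for $n\geq 3$ assets.
At fixed deposits, a continuous rule satisfying mechanism IIA either depends on at most one provider or always returns a \emph{constant-elasticity} pool, with an elasticity that no report can change.
Adding unanimity forces a dictator, on the full space and on each of its connected open subsets.
Even without continuity, three trading functions arbitrarily close to the constant product make mechanism IIA, unanimity, and anonymity incompatible.
Strategy-proofness plays no role, and the obstruction is not the topological one that was conjectured.
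The same theorems hold for smooth prediction-market cost functions, where the exceptional families are Hanson's LMSR and its fixed-odds limit.
\end{abstract}

\section{Introduction}

\subsection{The Question}

The liquidity providers (LPs) of a constant-function market maker share one trading function, and they need not agree on which one it should be.
\citet{feys} turned this into a problem of social choice: each LP proposes a trading function, and a mechanism selects the one the pool will use.
His central axiom, \emph{mechanism IIA}, asks that the pool's schedule of exchange rates between two assets depend only on the schedules proposed for those two assets.
For weighted-product pools $\prod_i I_i^{\alpha_i}$ with $n\geq3$ assets, he showed that this axiom and the other Arrovian conditions select a weighted geometric mean of the proposed weights, the Aitchison centroid.
That rule is manipulable.
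On this family, then, fairness is attainable, and a conflict appears only when strategy-proofness is added.

Weighted-product pools let LPs disagree about portfolio weights and about nothing else.
They leave no room for disagreement about the shape of the curve, such as how much liquidity to place near a peg or which assets to treat as close substitutes.
The first open question of \citet[Q1]{feys} asks what happens on the full space of trading functions, and conjectures a topological obstruction in the style of \citet{chichilnisky}.
The second asks about nonseparable and translation-invariant designs.

Two things make the full space hard.
First, a schedule of exchange rates is a function of the inventory, and the axiom lets the rate at one inventory depend in any way on the proposed rates at all inventories.
Second, the schedules for different pairs cannot be varied freely, since they must come from a single trading function.
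The Cauchy equation that settles the weighted-product case is therefore unavailable.

\subsection{Contributions}

Throughout there are $n\geq3$ assets and $m\geq2$ LPs, trading functions are $C^2$, and deposits are held fixed.
We prove three main results.

The first is a dichotomy that assumes only continuity and mechanism IIA (Theorem~\ref{thm:dichotomy}).
If a mechanism on the full space responds to two different LPs, then there is one exponent $\gamma$ such that every output has the form
\[
f(I)=\Bigl(\sum_i\alpha_iI_i^\gamma\Bigr)^{1/\gamma},
\]
read as a weighted product when $\gamma=0$.
The LPs may influence the weights $\alpha$, but they cannot influence $\gamma$.
Thus a parametric family of the kind that \citet{feys} takes as given is forced by the independence axiom itself.

The second is an Arrow theorem (Theorem~\ref{thm:arrow}).
If the mechanism also respects unanimous proposals, it is a dictatorship.
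This holds on every nonempty connected open set of trading functions.
It therefore does not help to confine proposals to a small connected neighborhood of the constant product, of StableSwap, or of any other design.

The third dispenses with continuity (Theorem~\ref{thm:triple}).
We give three trading functions, arbitrarily close to the constant product, on which mechanism IIA and unanimity already force a dictator.
No design space containing them has a fair mechanism.

These results settle Q1: the Arrovian axioms are inconsistent on the full space, before any incentive condition is imposed.
The cause is not the conjectured one.
The full space is contractible, and it carries a continuous, anonymous, unanimous rule (Section~\ref{sec:interpretation}).

The proofs study \emph{moves}, changes of a trading function that preserve all exchange rates not involving one given asset.
Moves by different LPs commute.
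We show that if two commuting moves in different assets both change prices at some inventory, then each adds a power of one inventory to a power of the trading function, with a common exponent.
We also show that moves in any $n-1$ assets connect the space, in the sense that they leave no nonconstant continuous function invariant.
This second fact is a controllability statement, proved with Lie brackets, and it carries the common exponent to every profile.

\subsection{The Design Fork and Scope}

A designer who wants a continuous rule that responds to several LPs has three options.
The first is to restrict the proposals, for instance to one constant-elasticity family.
Among design spaces that are connected by moves in the sense just described, only single points and subsets of these families admit a fair rule (Theorem~\ref{thm:spaces}).
The second is to accept arbitrary proposals and give up unanimity, in which case the output still lies in one such family.
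The third is to give up mechanism IIA.

Our continuous results need only a weak form of mechanism IIA, which constrains sets of $n-1$ assets instead of pairs.
None of the results depends on a metric or on a model of LP risk.
All three main results fail at $n=2$, where the axiom is empty.

\subsection{Related Literature}

The framework, the axioms, and the centroid rule are due to \citet{feys}, whose theorems we do not use.
\citet{skm} characterize constant-elasticity market makers and the LMSR by a separability property of a single trading function, namely that the rate between two assets ignores the other inventories.
We reach the same two classes without assuming that any trading function is separable.
Separability follows once two LPs share control of the design.
Other ways of combining market makers or homothetic preferences, which do not impose mechanism IIA, are studied by \citet{angeris}, \citet{bhaskara}, and \citet{su}.

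Theorem~\ref{thm:arrow} is in the tradition of \citet{arrow}, and Theorem~\ref{thm:dichotomy}, which has no efficiency axiom, in that of \citet{wilson}.
\citet{kms} proved Arrow's theorem for continuous convex monotone preferences, and the connectivity condition of Definition~\ref{def:interlocked} plays a role similar to that of their saturating domains.
\citet{inada} and \citet{fst} obtain negative results for rules that use local information, such as marginal rates of substitution at the point in question.
\citet{ft} study independence of preferences over unavailable commodities.
Mechanism IIA differs from these conditions, since it allows each pair's rates to depend on that pair's entire schedule, at all inventories of all assets.

Two of our tools have classical sources.
Lemma~\ref{lem:square} is a version of the principle that overlapping separability gives additivity \citep{leontief,gorman}, and that additivity with homogeneity gives constant elasticity \citep{bergson}.
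We prove it directly because our moves need not be monotone and may vanish on open sets.
The use of commutators of flows in Proposition~\ref{prop:interlocked} is the idea of \citet{chow}, applied here in a function space and under a concavity constraint.

\subsection{Outline}

Sections~\ref{sec:setup} and~\ref{sec:axioms} give the model.
Section~\ref{sec:structure} proves the dichotomy, and Section~\ref{sec:impossibility} the two impossibility theorems.
Section~\ref{sec:scope} treats other design spaces, Section~\ref{sec:prediction} treats prediction markets, and Section~\ref{sec:discussion} lists what remains open.

\section{Setup}\label{sec:setup}

We write $\one=(1,\dots,1)$, $e_k$ for the $k$th unit vector, $\Delta$ and $\simplex$ for the closed and open probability simplices in $\R^n$, and $H=\one^\perp$.
The map $\clr\colon\simplex\to H$ sends $s$ to the orthogonal projection of $(\log s_i)_i$ onto $H$.
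The projection of $e_k$ is $\bar e_k=e_k-\one/n$.
Since $n\geq3$, the lines $\R\bar e_1,\dots,\R\bar e_n$ are distinct.

\subsection{Trading Functions}

As in \citet{feys}, a \emph{trading function} is a $1$-homogeneous $C^2$ function $f$ on $\R^n_{>0}$ with positive partial derivatives, whose Hessian is negative semidefinite on the tangent spaces of its level sets.
By Euler's identity $f>0$.
Positive multiples are identified, and $\F$ denotes the resulting \emph{full space}.
The exchange rate between assets $i$ and $j$ is $p_{ij}(f,I)=\partial_if(I)/\partial_jf(I)$.

We work in logarithmic coordinates.
Let $\G$ be the set of $C^2$ functions $\varphi\colon\R^n\to\R$ with
\[
\varphi(x+t\one)=\varphi(x)+t,\qquad \partial_i\varphi>0\quad(1\leq i\leq n),
\]
taken modulo additive constants.
We call its members \emph{potentials}.
Their gradients take values in $\simplex$.
We give $\G$ the topology of $C^2$ convergence on compact sets of the representatives with $\varphi(0)=0$.

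The potential of a trading function $f$ is $\varphi(x)=\log f(e^{x_1},\dots,e^{x_n})$.
With $I_i=e^{x_i}$ we have
\begin{equation}\label{eq:dictionary}
p_{ij}(f,I)=\frac{\partial_i\varphi}{\partial_j\varphi}\cdot\frac{I_j}{I_i},
\qquad
I_iI_j\,\partial_i\partial_jf=f\cdot\bigl(D^2\varphi-S(\nabla\varphi)\bigr)_{ij},
\end{equation}
where $S(s)=\diag(s)-ss^\top$.
For $s\in\Delta$,
\begin{equation}\label{eq:variance}
\xi^\top S(s)\,\xi=\min_{t\in\R}\sum_is_i(\xi_i-t)^2 .
\end{equation}
Hence $S$ is concave in the semidefinite order, and $s\geq cs'$ coordinatewise with $c\geq0$ implies $S(s)\succeq cS(s')$.
For $s\in\simplex$ the matrix $S(s)$ is positive definite on $H$.

\subsection{Design Subspaces}

For $\kappa\in\{0,1\}$ put
\[
\G_\kappa=\{\varphi\in\G\mid D^2\varphi\preceq\kappa\,S(\nabla\varphi)\text{ on }\R^n\}.
\]
Both sets are convex, because $S$ is concave.
The Hessian of a homogeneous $f$ annihilates $I$, which is transversal to the level set.
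So the curvature condition on $f$ is ordinary concavity, and \eqref{eq:dictionary} identifies $\F$ with $\G_1$.
We write $\T=\G_0\subset\F$ for the concave potentials.
They correspond to prediction-market cost functions (Section~\ref{sec:prediction}).

\begin{definition}[Constant-Elasticity Families]
For $\gamma\in\R$, the family $\E_\gamma$ consists of the potentials $\varphi_{\gamma,\alpha}$, $\alpha\in\simplex$, determined by
\[
\partial_i\varphi_{\gamma,\alpha}(x)=\frac{\alpha_ie^{\gamma x_i}}{\sum_k\alpha_ke^{\gamma x_k}} .
\]
\end{definition}

For $\gamma\neq0$ this is the potential of $(\sum_i\alpha_iI_i^\gamma)^{1/\gamma}$, and $\E_0$ is the weighted-product family.
Since $D^2\varphi_{\gamma,\alpha}=\gamma S(\nabla\varphi_{\gamma,\alpha})$, we have $\varphi_{\gamma,\alpha}\in\G_\kappa$ exactly when $\gamma\leq\kappa$.
Two distinct members of $\E_\gamma$ have different gradients at every point.

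\subsection{Moves}

\begin{definition}[Move]
Write $\varphi\sim_k\psi$ if $\partial_i\varphi/\partial_j\varphi=\partial_i\psi/\partial_j\psi$ on $\R^n$ for all $i,j\neq k$.
The pair $(\varphi,\psi)$ is then a \emph{$k$-move}.
Its \emph{increment} is the function $\clr\nabla\psi-\clr\nabla\varphi$.
The move is \emph{active at $x$} if its increment at $x$ is nonzero.
\end{definition}

Equivalently, $\varphi\sim_k\psi$ when $\clr\nabla\psi-\clr\nabla\varphi$ takes values in $\R\bar e_k$.
For example, passing from $f$ to $f+I_k$ or to $\sqrt{fI_k}$ is a $k$-move.
Each equivalence class of $\sim_k$ is convex.

\begin{definition}[Interlocked Design Space]\label{def:interlocked}
A nonempty set $\D\subseteq\G$ is \emph{interlocked} if the following holds for every asset $k$.
Whenever a continuous $\chi\colon\D\to\R$ is unchanged by all $j$-moves within $\D$ with $j\neq k$, it is constant.
\end{definition}

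We will also apply this property to vector-valued functions of several arguments in $\D$, by treating one component and one argument at a time.

\subsection{The Mechanism}

A \emph{mechanism} on a design space $\D\subseteq\G$ is a map $M\colon\D^m\to\G$ from profiles of proposals to potentials.
We do not require the output to lie in $\D$ or to satisfy a curvature condition.
When one LP $\ell$ is singled out, $M(\varphi,Q)$ is the output when $\ell$ proposes $\varphi$ and the others propose $Q$.
The mechanisms of \citet{feys} also take the deposits as an argument, and our results apply to them at each fixed deposit profile.

\section{Axioms}\label{sec:axioms}

We keep the labels of \citet{feys} where they apply.

\begin{description}
\item[(A3) Mechanism IIA.] For each pair $i\neq j$, the function $\partial_iM(P)/\partial_jM(P)$ depends on the profile $P=(\varphi_1,\dots,\varphi_m)$ only through the $m$ functions $\partial_i\varphi_\ell/\partial_j\varphi_\ell$.
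\item[(A4) Anonymity.] $M$ is invariant under permutations of the LPs.
\item[(C) Continuity.] $M$ is continuous.
\item[(U) Unanimity.] $M(\varphi,\dots,\varphi)=\varphi$ for every $\varphi\in\D$.
\end{description}

By \eqref{eq:dictionary}, (A3) says that the output's pricing function $p_{ij}$ is determined by the proposed pricing functions $p_{ij}$.
Feys states it through pair-restricted preferences, which rank pools by closeness to the proposed $p_{ij}$ and so are determined by it.
His anonymity axiom gives (A4) at equal deposits.
His Pareto axiom implies (U) for any metric, since all LPs strictly prefer a common peak to everything else.
Thus every mechanism that is fair in his sense satisfies the four axioms above at equal deposits.

For most results the following consequence of (A3) is enough.

\begin{description}
\item[(A3$^-$) Single-Asset Independence.] For each $k$, if $\varphi_\ell\sim_k\psi_\ell$ for all $\ell$, then $M(\varphi_1,\dots,\varphi_m)\sim_kM(\psi_1,\dots,\psi_m)$.
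\end{description}

\begin{remark}[Independence for Larger Sets of Assets]
Fix $r$ with $2\leq r\leq n-1$, and require that the rates within each set of $r$ assets depend only on the proposed rates within that set.
This is (A3) for $r=2$ and \IND{} for $r=n-1$.
For every such $r$ it implies \IND, because a pair avoiding $k$ lies in an $r$-set avoiding $k$.
\end{remark}

\section{Structure: One Provider or One Elasticity}\label{sec:structure}

\begin{theorem}[Dichotomy on the Full Space]\label{thm:dichotomy}
Let $n\geq3$ and $m\geq2$, and let $M$ be a mechanism on $\F$ or on $\T$ that satisfies \IND{} and \textup{(C)}.
Then at least one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $M$ depends on the proposal of at most one LP.
\item There is $\gamma\in\R$ such that $M(P)\in\E_\gamma$ for every profile $P$.
\end{enumerate}
\end{theorem}

The proof has four stages.
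\begin{enumerate}[label=(\arabic*),nosep]
\item \emph{Commuting moves} (Sections~\ref{sec:kernel} and~\ref{sec:square}): two moves that commute and are active at a common point are governed by one exponent.
\item \emph{Shared influence} (Sections~\ref{sec:influence} and~\ref{sec:pin}): on an interlocked space, if two LPs influence prices at a common point, then (b) holds.
\item \emph{Controllability} (Section~\ref{sec:control}): $\F$ and $\T$, and their connected open subsets, are interlocked.
\item \emph{Global influence} (Section~\ref{sec:global}): on $\F$ and $\T$, an LP who influences prices somewhere influences them everywhere.
\end{enumerate}

\subsection{The Kernel of a Move}\label{sec:kernel}

A move is described by a function of one variable.

\begin{lemma}\label{lem:kernel}
Let $(\varphi,\psi)$ be a $k$-move, let $y=x_k-\varphi$, and let $J=y(\R^n)$, an open interval.
There is $h\in C^2(J)$ with $h'>0$ and $x_k-\psi=h(y)$.
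The \emph{kernel} $\rho=1/h'-1\in C^1(J)$ satisfies
\begin{equation}\label{eq:kernel}
\nabla\psi=\frac{\nabla\varphi+\rho(y)\,e_k}{1+\rho(y)} .
\end{equation}
In particular, the increment of the move is $\log\bigl(1+\rho(y)/\partial_k\varphi\bigr)\,\bar e_k$.
\end{lemma}

\begin{proof}
Put $\tilde y=x_k-\psi$.
There is a positive function $\theta$ with $\partial_i\psi=\theta\,\partial_i\varphi$ for all $i\neq k$.
The components of $\nabla y$ sum to zero, as do those of $\nabla\tilde y$, so $\nabla\tilde y=\theta\,\nabla y$.

We check that the level sets of $y$ are connected.
The derivative of $y$ in the direction $v=\one-e_k$ is negative.
Moreover, $y$ has the same range on any two lines $x+\R v$ and $x'+\R v$.
Indeed, $y$ is invariant under translation by $\R\one$, so we may assume $x_k=x'_k=0$.
Then $x-Kv\leq x'\leq x+Kv$ for large $K$, and monotonicity of $\varphi$ makes the values on the two lines interlace.
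So each nonempty level set meets each such line exactly once, transversally.
It is therefore a $C^2$ graph over $v^\perp$.

It follows that $\tilde y$ is constant on level sets of $y$, say $\tilde y=h(y)$.
On a line in direction $v$, the function $y$ is a $C^2$ diffeomorphism onto $J$, so $h$ is $C^2$.
Finally $h'(y)=\theta$, and $e_k-\nabla\psi=\theta(e_k-\nabla\varphi)$ is \eqref{eq:kernel}.
\end{proof}

Call a $k$-move \emph{$\gamma$-elastic} if its kernel is $\rho(y)=d\,e^{\gamma y}$ with $d\neq0$.
Such a move is active everywhere, and it determines $\gamma$.
Adding a constant to $\varphi$ only rescales $d$.

\begin{lemma}\label{lem:elastic}
A $k$-move $(\varphi,\psi)$ is $\gamma$-elastic if and only if there are constants $c>0$ and $d\neq0$ with
\begin{equation}\label{eq:elastic}
e^{\gamma\psi}\nabla\psi=c\,\bigl(e^{\gamma\varphi}\nabla\varphi+d\,e^{\gamma x_k}e_k\bigr).
\end{equation}
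In particular, the reverse of a $\gamma$-elastic move is $\gamma$-elastic.
\end{lemma}

\begin{proof}
If $\rho(y)=de^{\gamma y}$, then \eqref{eq:kernel} gives \eqref{eq:elastic} with $c=e^{\gamma(y-h(y))}/(1+\rho(y))$.
This factor is constant, since its logarithmic derivative in $y$ is $(\gamma\rho-\rho')/(1+\rho)=0$.
Conversely, \eqref{eq:elastic} makes $\nabla\psi$ proportional to $\nabla\varphi+de^{\gamma y}e_k$, and comparison with \eqref{eq:kernel} gives $\rho(y)=de^{\gamma y}$.
\end{proof}

For $\gamma\neq0$, an elastic move adds a multiple of $I_k^\gamma$ to $f^\gamma$, up to scale.

\subsection{The Square Constraint}\label{sec:square}

A \emph{square} consists of four potentials and two distinct assets $j,k$ with
\[
\varphi_{00}\sim_k\varphi_{10},\qquad\varphi_{01}\sim_k\varphi_{11},\qquad
\varphi_{00}\sim_j\varphi_{01},\qquad\varphi_{10}\sim_j\varphi_{11}.
\]
These four moves are its \emph{sides}.
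Under \IND, a $k$-move by one LP and a $j$-move by another produce a square of outputs.

\begin{lemma}[Square Lemma]\label{lem:square}
In any square:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item opposite sides have the same increment;
\item if two adjacent sides are active at a common point, then all four sides are $\gamma$-elastic for one $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference between the increments of the two $k$-sides equals the difference between the increments of the two $j$-sides.
It takes values in $\R\bar e_k\cap\R\bar e_j=\{0\}$.

(b) Put $s=\nabla\varphi_{00}$, $a=x_k-\varphi_{00}$, and $b=x_j-\varphi_{00}$.
Let $\rho$, $\sigma$, and $\tilde\rho$ be the kernels of $(\varphi_{00},\varphi_{10})$, $(\varphi_{00},\varphi_{01})$, and $(\varphi_{01},\varphi_{11})$.
By Lemma~\ref{lem:kernel}, $x_j-\varphi_{01}=h(b)$ with $h'=1/(1+\sigma)$, and so $x_k-\varphi_{01}=a-b+h(b)$.

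Choose a third asset $i$ and compute $\partial_k\varphi_{11}/\partial_i\varphi_{11}$ from \eqref{eq:kernel} along both routes.
Through $\varphi_{10}$ it equals $(s_k+\rho)/s_i$.
Through $\varphi_{01}$ it equals $(s_k+(1+\sigma)\tilde\rho)/s_i$.
Hence
\begin{equation}\label{eq:square}
\rho(a)=\bigl(1+\sigma(b)\bigr)\,\tilde\rho\bigl(a-b+h(b)\bigr).
\end{equation}
The gradients $e_k-s$ and $e_j-s$ of $a$ and $b$ are independent, because $s_i>0$.
So the image $\Omega$ of $x\mapsto(a,b)$ is a connected open subset of $\R^2$, on which \eqref{eq:square} holds.
Differentiating in $a$ gives $\rho'=(1+\sigma)\tilde\rho'$, and differentiating in $b$ gives $\sigma'\tilde\rho=\sigma\tilde\rho'$.
Multiplying the second identity by $1+\sigma$, we obtain
\[
\rho(a)\,\sigma'(b)=\rho'(a)\,\sigma(b)\qquad\text{on }\Omega.
\]
By hypothesis the open set $\{(a,b)\in\Omega\mid\rho(a)\sigma(b)\neq0\}$ is nonempty.
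Let $U$ be one of its components.
On $U$ the quantity $\rho'(a)/\rho(a)=\sigma'(b)/\sigma(b)$ is locally independent of both variables, so it is a constant $\gamma$.
Thus $\rho(a)=de^{\gamma a}$ and $\sigma(b)=d'e^{\gamma b}$ on $U$, with $dd'\neq0$.
These expressions do not vanish at boundary points, so $U$ is closed in $\Omega$, and $U=\Omega$.

The two sides at $\varphi_{00}$ are therefore $\gamma$-elastic.
By (a), all four sides are active at the given point, so the same argument applies at each corner.
The exponents agree by the last assertion of Lemma~\ref{lem:elastic}.
\end{proof}

\subsection{Regions of Influence}\label{sec:influence}

In this subsection and the next, $\D$ is interlocked, and $M$ is a mechanism on $\D$ satisfying \IND{} and (C).
The \emph{region of influence} of LP $\ell$ is the open set
\[
R_\ell=\{x\in\R^n\mid\nabla M(\varphi,Q)(x)\neq\nabla M(\psi,Q)(x)\text{ for some }\varphi,\psi,Q\}.
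\]
A $k$-move $(\varphi,\psi)$ within $\D$, made by LP $\ell$, induces at each $Q$ the \emph{output move} $(M(\varphi,Q),M(\psi,Q))$, which is again a $k$-move.

\begin{lemma}\label{lem:influence}
\textup{(a)} The increment of the output move does not depend on $Q$.

\textup{(b)} If $x\in R_\ell$, then for every asset $j$ some $j$-move by $\ell$ has an output move that is active at $x$.
\end{lemma}

\begin{proof}
(a) At each $x$ the increment is continuous in $Q$.
By Lemma~\ref{lem:square}(a) it is unchanged when another LP makes a $j$-move with $j\neq k$.
Since $\D$ is interlocked, it is constant in $Q$.

(b) Suppose this fails for $j$.
Fix $Q$ and $k\neq j$, and consider $\partial_kM(\varphi,Q)(x)/\partial_jM(\varphi,Q)(x)$ as a function of $\varphi$.
It is unchanged by $j$-moves by assumption, and by $i$-moves with $i\notin\{j,k\}$ by \IND.
So it is constant.
These ratios determine $\nabla M(\varphi,Q)(x)$, which contradicts $x\in R_\ell$.
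\end{proof}

Call a move by an LP \emph{effective} if the increment of its output move is not identically zero.
By (a), a move that is not effective leaves the output unchanged at every $Q$.

\subsection{Pinning Down the Elasticity}\label{sec:pin}

\begin{proposition}[Shared Influence Forces Constant Elasticity]\label{prop:shared}
Let $\D$ be interlocked, and let $M$ satisfy \IND{} and \textup{(C)}.
If the regions of influence of two different LPs intersect, then $M(\D^m)\subseteq\E_\gamma$ for some $\gamma$.
\end{proposition}

\begin{proof}
Say $x_0\in R_1\cap R_2$.

\emph{Step 1: LPs 1 and 2 have, in every asset, a move whose output is active everywhere.}
By Lemma~\ref{lem:influence}(b), each of them has in every asset a move whose output is active at $x_0$.
Pair such a move with one by the other LP in a different asset.
By Lemma~\ref{lem:square}(b) the resulting output moves are elastic, so their increments vanish nowhere.

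\emph{Step 2: each effective move has an exponent that does not depend on the other proposals.}
Let $(\varphi,\psi)$ be an effective $k$-move by any LP $\ell$.
Pair it with a move from Step~1, made by a different LP in a different asset.
Lemma~\ref{lem:square}(b) shows that at some $Q_0$ its output move is elastic, say with exponent $\gamma_0$.
In particular its increment vanishes nowhere.

For general $Q$, let $s^Q=\nabla M(\varphi,Q)$ and $y^Q=x_k-M(\varphi,Q)$, and let $\rho_Q$ be the kernel of the output move.
By Lemmas~\ref{lem:kernel} and~\ref{lem:influence}(a), the $C^1$ function $\mu=\rho_Q(y^Q)/s^Q_k$ is independent of $Q$ and vanishes nowhere.
For $i\neq k$ we have $\partial_iy^Q=-s_i^Q$, so
\[
\Gamma_Q(x):=\frac{\rho_Q'}{\rho_Q}\bigl(y^Q(x)\bigr)=-\frac{\partial_i\log|\mu\,s^Q_k|(x)}{s_i^Q(x)} .
\]
By (C), $\Gamma_Q(x)$ is continuous in $Q$.
Suppose another LP makes a $j$-move with $j\neq k$.
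If that move is not effective, the output move of $(\varphi,\psi)$ stays the same.
If it is effective, Lemma~\ref{lem:square}(b) shows that the old and new output moves of $(\varphi,\psi)$ are elastic with the same exponent.
In both cases $\Gamma_Q$ is unchanged.
As $\D$ is interlocked, $\Gamma_Q\equiv\gamma_0$ for all $Q$.
So the output move is $\gamma_0$-elastic at every $Q$.

\emph{Step 3: all exponents agree.}
Effective moves by different LPs in different assets have the same exponent, by Lemma~\ref{lem:square}(b).
Two effective moves by LP~1, in assets $k$ and $k'$, can both be paired with one effective move by LP~2 in an asset outside $\{k,k'\}$.
So all effective moves by LP~1 share an exponent $\gamma$.
An effective move by any other LP can be paired with one of these, so it also has exponent $\gamma$.

\emph{Step 4: the outputs lie in $\E_\gamma$.}
Fix $k$, and for a profile $P$ put $G_P=e^{\gamma M(P)}\,\partial_kM(P)$.
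By \eqref{eq:elastic}, a $j$-move with $j\neq k$ by any LP only multiplies $G_P$ by a positive constant.
Hence $G_P(x)/G_P(0)$ is unchanged by such moves, and so it is independent of $P$.
Thus all the functions $G_P$ are proportional.

Now apply \eqref{eq:elastic} to an effective $k$-move by LP~1, starting from a profile $P$.
It gives $G_P+de^{\gamma x_k}=c'G_P$ for constants $c'$ and $d\neq0$.
Then $c'\neq1$, and $G_P$ is a multiple of $e^{\gamma x_k}$.
By proportionality this holds at every profile, and it holds for every $k$.
So $\nabla M(P)(x)$ is proportional to $(\alpha_ke^{\gamma x_k})_k$ for some $\alpha\in\simplex$ depending only on $P$.
That is, $M(P)\in\E_\gamma$.
\end{proof}

\subsection{Open Design Spaces Are Interlocked}\label{sec:control}

A potential is in effect a function of $n-1$ variables, whereas a move has only a function of one variable at its disposal.
We therefore connect potentials by limits of long chains of moves.
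Each potential in such a chain must satisfy the curvature condition on all of $\R^n$.
To control this, we work in a Banach space in which a strict form of the condition is open.

\begin{proposition}\label{prop:interlocked}
For $\kappa\in\{0,1\}$, every nonempty, connected, relatively open subset $\D$ of $\G_\kappa$ is interlocked.
\end{proposition}

\begin{proof}
After relabeling the assets, let $\chi\colon\D\to\R$ be continuous and unchanged by $j$-moves within $\D$ for $j\leq n-1$.
It suffices to show that $\chi$ is locally constant.
Every point of $\G_\kappa$ has a basis of convex relatively open neighborhoods, so we may assume that $\D$ is convex.

\emph{Step 1: coordinates.}
Put $X_i=e^{-x_i}$, $|X|=\sum_iX_i$, and
\[
\lambda(x)=-\log|X|,\qquad \pi(x)=X/|X|\in\simplex .
\]
Then $\nabla\lambda=\pi$ and $D^2\lambda=-S(\pi)$, and $\pi$ restricts to a diffeomorphism $H\to\simplex$.
Let $\B=C^2(\Delta)$, with its usual norm, and for $u\in\B$ put $\varphi_u=\lambda+u\circ\pi$.
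Let $O$ be the set of $u\in\B$ for which there is $\varepsilon>0$ such that, on all of $\R^n$,
\begin{equation}\label{eq:strict}
\nabla\varphi_u\geq\varepsilon\pi,\qquad D^2\varphi_u\preceq\kappa S(\nabla\varphi_u)-\varepsilon S(\pi).
\end{equation}
The set $O$ is convex, and $u\mapsto\varphi_u$ maps it continuously into $\G_\kappa$.

We claim that $O$ is open.
For $w\in\B$, write $w_i,w_{ij}$ for the derivatives of the extension $X\mapsto w(X/|X|)$, evaluated at $\pi$.
Then
\[
\partial_i(w\circ\pi)=-\pi_iw_i,\qquad
\partial_i\partial_j(w\circ\pi)=\delta_{ij}\pi_iw_i+\pi_i\pi_jw_{ij}.
\]
So, for a constant $K$ depending only on $n$, we have $|\partial_i(w\circ\pi)|\leq K\|w\|\pi_i$ and $|\xi^\top D^2(w\circ\pi)\xi|\leq K\|w\|\sum_i\pi_i\xi_i^2$.
Since $D^2(w\circ\pi)\one=0$, we may replace $\xi$ by $\xi-t\one$ and minimize over $t$.
By \eqref{eq:variance},
\[
D^2(w\circ\pi)\preceq K\|w\|\,S(\pi).
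\]
If $u$ satisfies \eqref{eq:strict} and $w$ is small, then $\nabla\varphi_{u+w}\geq(1-K\|w\|/\varepsilon)\nabla\varphi_u$.
Also $\nabla\varphi_u\leq(1+K\|u\|)\pi$.
Hence
\[
S(\nabla\varphi_{u+w})\succeq S(\nabla\varphi_u)-\frac{K\|w\|}{\varepsilon}(1+K\|u\|)\,S(\pi).
\]
So $u+w$ satisfies \eqref{eq:strict} with $\varepsilon/2$ when $\|w\|$ is small, which proves the claim.

Consequently $W=\{u\in O\mid\varphi_u\in\D\}$ is open and convex in $\B$, and $\hat\chi(u)=\chi(\varphi_u)$ is continuous on $W$.

\emph{Step 2: the potentials $\varphi_u$ with $u\in O\cap C_c^\infty(\simplex)$ are dense in $\G_\kappa$.}
Let $\varphi\in\G_\kappa$.
Convolution with a nonnegative mollifier preserves $\G_\kappa$, by concavity of $S$, so we may assume that $\varphi$ is smooth.
Next replace $\varphi$ by $(1-2\eta)\varphi+\eta\lambda+\eta\bar x$, where $\bar x=\frac1n\sum_ix_i$ and $\eta>0$ is small.
After this replacement,
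\[
D^2\varphi\preceq\kappa S(\nabla\varphi)-\eta S(\pi),\qquad
\varphi-\lambda\to+\infty\ \text{ as }x\to\infty\text{ in }H.
\]
The limit holds because every potential is bounded below by $\min_ix_i$ plus a constant, while $\lambda\leq\min_ix_i$ and $\bar x-\min_ix_i\to\infty$ in $H$.

Take a smooth concave $\omega\colon\R\to\R$ with $\omega(t)=t$ for $t\leq-1$ and $\omega(t)=0$ for $t\geq1$.
For $L>0$ put $\psi_L=\lambda+\omega(\varphi-\lambda-L)$.
Then $\psi_L=\varphi_u$ for some $u\in C_c^\infty(\simplex)$.
With $\theta=\omega'(\varphi-\lambda-L)\in[0,1]$, we have $\nabla\psi_L=\theta\nabla\varphi+(1-\theta)\pi$ and
\[
D^2\psi_L\preceq\theta D^2\varphi+(1-\theta)D^2\lambda\preceq\kappa S(\nabla\psi_L)-\eta S(\pi).
\]
The gradient $\nabla\psi_L$ is positive, and on $H$ it equals $\pi$ outside a compact set.
So $u\in O$.
On any given compact set, $\psi_L=\varphi-L$ for large $L$.
Hence $\psi_L\to\varphi$ in $\G$.

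\emph{Step 3: moves as flows.}
For $p\in\Delta$ write $p'=(p_1,\dots,p_{n-1})$.
Each $v\in C^\infty(\R^{n-1})$ defines a vector field on $\B$ by
\[
V_v(u)(p)=v\bigl(e^{u(p)}p'\bigr).
\]
Geometrically, the level set $\{\varphi_u=0\}$ consists of the points $X=e^{u(p)}p$, and $V_v$ pushes it radially.
Since $\B$ is a Banach algebra and $(p,r)\mapsto v(e^rp')$ is smooth, Taylor's formula shows that $V_v$ is smooth, and that it and its derivatives are bounded on bounded sets.
Its first derivative is $DV_v(u)z=V_{\vartheta v}(u)\,z$, where $\vartheta=\sum_{i<n}X_i\,\partial/\partial X_i$.
Therefore
\begin{equation}\label{eq:bracket}
DV_w\,V_v-DV_v\,V_w=V_{[v,w]},\qquad[v,w]:=v\,\vartheta w-w\,\vartheta v .
\end{equation}
Write $\Fl^v_t$ for the local flow of $V_v$.
Call $v$ \emph{neutral} if $\hat\chi$ is constant along every integral curve of $V_v$ that lies in $W$.

A function $v=v(X_j)$ of one coordinate $j\leq n-1$ is neutral.
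Indeed, along an integral curve $u_t$ the quantity
\[
y_t(x)=x_j-\varphi_{u_t}(x)=-\log\bigl(e^{u_t(\pi(x))}\pi_j(x)\bigr)
\]
solves the scalar equation $\dot y=-v(e^{-y})$.
So $y_t$ is a smooth function of $y_0$, and $\nabla y_t$ is parallel to $\nabla y_0$.
This says that $\varphi_{u_t}\sim_j\varphi_{u_0}$.

\emph{Step 4: a tracking principle.}
Let $u_t$, $0\leq t\leq T$, be a $C^1$ curve in $W$ solving $\dot u_t=V(t,u_t)$, where $V$ is Lipschitz in $u$ on bounded sets, uniformly in $t$.
Choose $\delta>0$ such that the $2\delta$-neighborhood of the curve lies in $W$.
Suppose that for all $t$, all $u$ with $\|u-u_t\|\leq\delta$, and all small $\tau>0$, there is $\Psi(t,\tau,u)\in W$ with
\begin{equation}\label{eq:scheme}
\hat\chi\bigl(\Psi(t,\tau,u)\bigr)=\hat\chi(u),\qquad
\Psi(t,\tau,u)=u+\tau V(t,u)+o(\tau),
\end{equation}
uniformly in $t$ and $u$.
Then $\hat\chi(u_T)=\hat\chi(u_0)$.

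To see this, take $\tau=T/N$, $z_0=u_0$, and $z_{i+1}=\Psi(i\tau,\tau,z_i)$.
The errors $\epsilon_i=\|z_i-u_{i\tau}\|$ satisfy $\epsilon_{i+1}\leq(1+K'\tau)\epsilon_i+o(\tau)$ for a constant $K'$, as long as they are at most $\delta$.
So for large $N$ the iteration is defined up to $i=N$, and $\max_i\epsilon_i\to0$ as $N\to\infty$.
Since $\hat\chi(z_N)=\hat\chi(u_0)$, continuity gives the claim.

\emph{Step 5: every $v\in C_c^\infty(\R^{n-1}_{>0})$ is neutral.}
Real multiples of neutral functions are neutral.
Let $v,w$ be neutral.
By Taylor expansion and \eqref{eq:bracket}, uniformly on bounded sets,
\begin{align*}
\Fl^w_\tau\Fl^v_\tau(u)&=u+\tau V_{v+w}(u)+o(\tau),\\
\Fl^w_{-\sqrt\tau}\Fl^v_{-\sqrt\tau}\Fl^w_{\sqrt\tau}\Fl^v_{\sqrt\tau}(u)&=u+\tau V_{[v,w]}(u)+o(\tau).
\end{align*}
In the setting of Step~4 and for small $\tau$, all these flow segments stay within $\delta$ of $u$.
They therefore lie in $W$ and preserve $\hat\chi$.
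So Step~4 shows that $v+w$ and $[v,w]$ are neutral.

Neutrality also passes to limits $v_N\to v$ in $C^\infty(\R^{n-1})$.
In that case $V_{v_N}\to V_v$ uniformly on bounded sets.
Given a compact integral curve of $V_v$ in $W$, the integral curves of $V_{v_N}$ with the same starting point converge to it uniformly, and eventually lie in $W$.

For monomials in multi-index notation, $[X^a,X^b]=(|b|-|a|)X^{a+b}$.
Suppose $X^a$ is neutral, and let $j\leq n-1$ and $r\geq2$.
Then $X^aX_j^r$ is neutral.
If $r\neq|a|$, it is a nonzero multiple of $[X^a,X_j^r]$.
If $r=|a|$, use instead
\[
\bigl[[X^a,X_j],X_j^{r-1}\bigr]=2(r-1)\,X^aX_j^r .
\]
By induction on the coordinates, every polynomial divisible by $(X_1\cdots X_{n-1})^2$ is neutral.
Any $v\in C_c^\infty(\R_{>0}^{n-1})$ is $(X_1\cdots X_{n-1})^2$ times a smooth function, and polynomials are dense in $C^\infty(\R^{n-1})$.
So $v$ is neutral.

\emph{Step 6: conclusion.}
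Let $u_0,u_1\in W\cap C_c^\infty(\simplex)$, and put $z=u_1-u_0$ and $u_t=u_0+tz\in W$.
Consider
\[
\Theta_t\colon\simplex\to\R^{n-1}_{>0},\qquad\Theta_t(p)=e^{u_t(p)}p'.
\]
This map parametrizes the hypersurface $\{\varphi_{u_t}=0\}$ and then forgets the last coordinate.
Since $\partial_n\varphi_{u_t}>0$, it is a diffeomorphism onto an open set.
Let $v_t=z\circ\Theta_t^{-1}$ on that set and $v_t=0$ elsewhere.
The functions $v_t$ are jointly smooth in $(t,X)$ and supported in one compact subset of $\R^{n-1}_{>0}$.
They are neutral by Step~5.

By construction $V_{v_t}(u_t)=z=\dot u_t$ on $\simplex$, and hence on $\Delta$ by continuity.
The maps $\Psi(t,\tau,u)=\Fl^{v_t}_\tau(u)$ satisfy \eqref{eq:scheme} for $V(t,u)=V_{v_t}(u)$.
Step~4 gives $\hat\chi(u_1)=\hat\chi(u_0)$.
By Step~2, $\chi$ is constant on a dense subset of $\D$, and therefore on $\D$.
\end{proof}

\subsection{Influence Is Global}\label{sec:global}

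It remains to exclude mechanisms in which different LPs control prices on disjoint regions.

\begin{lemma}\label{lem:global}
Let $M$ be a mechanism on $\G_\kappa$ satisfying \IND{} and \textup{(C)}.
Then each $R_\ell$ is either empty or all of $\R^n$.
\end{lemma}

\begin{proof}
Suppose $R_\ell\neq\R^n$.
Then no output move of $\ell$ is elastic, since elastic moves are active everywhere.
Fix $Q$ and $x^0\in\R^n$, keep $\lambda=-\log\sum_ie^{-x_i}$, and define the continuous map
\[
\Phi\colon\G_\kappa\to H,\qquad\Phi(\varphi)=\clr\nabla M(\varphi,Q)(x^0)-\clr\nabla M(\lambda,Q)(x^0).
\]
We show that $\Phi\equiv0$.
Since $Q$ and $x^0$ are arbitrary, this gives $R_\ell=\emptyset$.

\emph{Step 1: $\Phi$ takes values in $Y=\bigcup_k\R\bar e_k$.}
For $\varphi\in\G_\kappa$ and $d\in\R^n_{\geq0}$ put
\[
\varphi[d]=-\log\Bigl(e^{-\varphi}+\sum_kd_ke^{-x_k}\Bigr).
\]
Its gradient is a convex combination $\theta_0\nabla\varphi+\sum_k\theta_ke_k$, with weights proportional to the summands.
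Concavity of the soft minimum gives $D^2\varphi[d]\preceq\theta_0D^2\varphi\preceq\kappa S(\nabla\varphi[d])$.
So $\varphi[d]\in\G_\kappa$.

Changing $d_k$ alone is a $k$-move.
Changing two coordinates of $d$ therefore produces a square of outputs.
Define $a_k$ by $\Phi(\varphi[te_k])=\Phi(\varphi)+a_k(t)\bar e_k$.
Repeated use of Lemma~\ref{lem:square}(a) gives
\[
\Phi(\varphi[d])=\Phi(\varphi)+\sum_ka_k(d_k)\,\bar e_k .
\]
By Lemma~\ref{lem:square}(b), at most one of the functions $a_k$ is not identically zero, since otherwise some output move would be elastic.
As $t\to\infty$ we have $\varphi[t\one]+\log t\to\lambda$, so $\Phi(\varphi[t\one])\to0$.
Hence $\Phi(\varphi)\in\R\bar e_k$ for some $k$.

\emph{Step 2: $\Phi$ vanishes.}
Define the continuous function $\chi_k\colon Y\to\R$ by $\chi_k(t\bar e_k)=t$ and $\chi_k=0$ on the other lines.
Let $\varphi\sim_j\psi$ with $j\neq k$.
The segment from $\varphi$ to $\psi$ lies in $\G_\kappa$ and in one class of $\sim_j$.
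So $\Phi$ maps it onto a connected subset of $Y\cap(\Phi(\varphi)+\R\bar e_j)$.
This intersection is either finite or equal to $\R\bar e_j$, and in both cases $\chi_k(\Phi(\varphi))=\chi_k(\Phi(\psi))$.
By Proposition~\ref{prop:interlocked}, $\chi_k\circ\Phi$ is constant, and its value at $\lambda$ is $0$.
This holds for every $k$, so $\Phi\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The convex sets $\F$ and $\T$ are interlocked by Proposition~\ref{prop:interlocked}.
If at most one region $R_\ell$ is nonempty, then (a) holds.
Otherwise two of them equal $\R^n$ by Lemma~\ref{lem:global}, and Proposition~\ref{prop:shared} gives (b).
\end{proof}

\begin{remark}[Both Alternatives Occur]\label{rem:both}
A dictatorship falls under (a).
For (b), fix $\gamma\leq1$ and return $\varphi_{\gamma,\alpha}$ with $\alpha_i$ proportional to $\prod_\ell\partial_i\varphi_\ell(0)^{1/m}$.
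This rule maps $\F^m$ into $\F$, responds to every LP, and satisfies (A3), (A4), and (C).
So every exponent compatible with concavity occurs.
For $\gamma=0$ the rule extends the symmetric centroid of \citet{feys} to arbitrary proposals, at the cost of unanimity.
\end{remark}

\section{The Impossibility of Fair Aggregation}\label{sec:impossibility}

\subsection{Statement of the Impossibility}

\begin{theorem}[Arrow's Theorem for Trading Functions]\label{thm:arrow}
Let $n\geq3$ and $m\geq2$.
Let $\D$ be $\F$, or $\T$, or any nonempty, connected, relatively open subset of either.
A mechanism on $\D$ satisfies \IND, \textup{(U)}, and \textup{(C)} if and only if it is a dictatorship, that is, $M(\varphi_1,\dots,\varphi_m)=\varphi_\ell$ for one fixed $\ell$ and all profiles.
The same holds with \textup{(A3)} in place of \IND.
\end{theorem}

In particular, no mechanism on such a space is fair in the sense of \citet{feys}.

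\subsection{Unanimity Forces a Dictator}

\begin{lemma}\label{lem:dictator}
Let $\D$ be interlocked and contained in no family $\E_\gamma$.
Suppose that for each $x$ some two members of $\D$ have different gradients at $x$.
Then every mechanism on $\D$ satisfying \IND, \textup{(U)}, and \textup{(C)} is a dictatorship.
\end{lemma}

\begin{proof}
By (U) the range of $M$ contains $\D$.
So the open sets $R_\ell$ are pairwise disjoint, by Proposition~\ref{prop:shared}.
They cover $\R^n$: at a point outside all of them, $\nabla M(P)$ would not depend on $P$, contrary to (U).
As $\R^n$ is connected, only one $R_\ell$ is nonempty.
Then $M(\varphi_1,\dots,\varphi_m)=M(\varphi_\ell,\dots,\varphi_\ell)=\varphi_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arrow}]
A dictatorship satisfies (A3), (U), and (C).
For the converse, $\D$ is interlocked by Proposition~\ref{prop:interlocked}.
By Steps~1 and~2 of its proof, there is $u$ such that $\D$ contains $\varphi_{u+w}$ for all small $w\in\B$.
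Given $x$, choose a small $w\in C_c^\infty(\simplex)$ with nonzero differential at $\pi(x)$.
The gradients of $\varphi_u$ and $\varphi_{u+w}$ differ at $x$.
They agree at some other points, so the two potentials do not lie in a common $\E_\gamma$.
Lemma~\ref{lem:dictator} applies.
\end{proof}

\begin{remark}[Deposits]
If the mechanism also depends continuously on deposits, the dictator is the same at all deposit profiles.
Indeed, the sets of deposit profiles with a given dictator are closed and disjoint, and finitely many of them cover a connected space.
So weighting LPs by stake does not restore any compromise.
\end{remark}

\begin{remark}[StableSwap]
A level set of the StableSwap invariant has the form $\{a\sum_iI_i-1/\prod_iI_i=b\}$ with $a>0$ \citep[see][]{skm}.
The left side is smooth, concave, and increases from $-\infty$ to $\infty$ along each ray, with positive partial derivatives.
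So the invariant belongs to $\F$, and Theorem~\ref{thm:arrow} applies to each of its connected open neighborhoods.
The theorem says nothing about the one-parameter StableSwap family alone, which is not open.
\end{remark}

\subsection{Three Trading Functions Suffice}

Fix $\varepsilon>0$.
Let $g=(I_1I_2)^{1/2}$ and $\tilde g=(I_3\cdots I_n)^{1/(n-2)}$, and define
\[
f_0=\Bigl(\tfrac2n\,g^{-\varepsilon}+\tfrac{n-2}n\,\tilde g^{-\varepsilon}\Bigr)^{-1/\varepsilon},\qquad
f_1=\bigl(f_0I_1^\varepsilon\bigr)^{\frac1{1+\varepsilon}},\qquad
f_2=\bigl(f_0I_1^\varepsilon I_2^\varepsilon\bigr)^{\frac1{1+2\varepsilon}}.
\]
The first is a pool of two constant-product baskets, and the other two tilt it toward assets $1$ and $2$.
Their potentials are concave, so they lie in $\T\subset\F$.
All three converge to the constant product $(\prod_iI_i)^{1/n}$ as $\varepsilon\to0$.

\begin{theorem}[Impossibility Without Continuity]\label{thm:triple}
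Let $n\geq3$, $m\geq2$, and $\varepsilon>0$.
Every mechanism on $\{f_0,f_1,f_2\}$, with arbitrary outputs in $\G$, that satisfies \textup{(A3)} and \textup{(U)} is a dictatorship.
Hence no design space containing these three functions admits a mechanism satisfying \textup{(A3)}, \textup{(U)}, and \textup{(A4)}.
\end{theorem}

\begin{proof}
We first reduce to three assets.
All three potentials satisfy $\partial_3\varphi=\dots=\partial_n\varphi$.
By (A3) and (U), so does every output.
Each proposal and each output is therefore a function of $x_1$, $x_2$, and the mean of $x_3,\dots,x_n$.
As a function of these three variables it is a three-asset potential, with partial derivatives $\partial_1\varphi$, $\partial_2\varphi$, and $(n-2)\partial_3\varphi$.
The induced three-asset mechanism satisfies (A3) and (U).
Its design space consists of
\[
\varphi_0=-\tfrac1\varepsilon\log\Bigl(\tfrac2ne^{-\varepsilon(x_1+x_2)/2}+\tfrac{n-2}ne^{-\varepsilon x_3}\Bigr),\quad
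\varphi_1=\frac{\varphi_0+\varepsilon x_1}{1+\varepsilon},\quad
\varphi_2=\frac{\varphi_0+\varepsilon x_1+\varepsilon x_2}{1+2\varepsilon}.
\]
These form a cycle of moves,
\[
\varphi_0\sim_1\varphi_1\sim_2\varphi_2\sim_3\varphi_0,
\]
where the last relation holds because $\partial_1\varphi/\partial_2\varphi\equiv1$ for both $\varphi_0$ and $\varphi_2$.
Removing any one move leaves the three points connected, so the set is interlocked.

The potential $\varphi_0$ lies in no $\E_\gamma$.
Indeed, $\partial_1\varphi_0/\partial_2\varphi_0\equiv1$ would force $\gamma=0$, but $\partial_1\varphi_0/\partial_3\varphi_0$ is not constant.
The gradients of $\varphi_0$ and $\varphi_1$ differ everywhere.
Finally, (C) is automatic on a finite design space.
Lemma~\ref{lem:dictator} gives a dictator.
The last assertion follows by restricting the mechanism to the three functions.
\end{proof}

\subsection{Interpretation: Integrability Versus Topology}\label{sec:interpretation}

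The space $\F=\G_1$ is convex in logarithmic coordinates, and so it is contractible.
The geometric mean $(f_1\cdots f_m)^{1/m}$ is a continuous, anonymous, unanimous rule from $\F^m$ to $\F$.
There is thus no obstruction of Chichilnisky's type, contrary to the conjecture in \citet[Q1]{feys}.
Theorem~\ref{thm:triple} makes the same point on a finite set.

The obstruction comes from integrability.
By Lemma~\ref{lem:influence}(a), the effect of one LP's move on log exchange rates does not depend on what the others propose.
But adding such effects to the rates of one trading function need not give the rates of another.
The square lemma shows that, when two LPs act at the same inventory in different assets, it does so only for elastic moves.
On weighted-product pools every nontrivial move is $0$-elastic, which is why the centroid exists there.

\section{Scope of the Impossibility on Related Spaces}\label{sec:scope}

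\subsection{The Fair Interlocked Spaces}

\begin{theorem}[Fair Design Spaces]\label{thm:spaces}
Let $n\geq3$ and $m\geq2$, and let $\D\subseteq\G$ be interlocked with at least two elements.
There is a mechanism $M\colon\D^m\to\G$ satisfying \IND, \textup{(U)}, \textup{(A4)}, and \textup{(C)} if and only if $\D\subseteq\E_\gamma$ for some $\gamma$.
Each family $\E_\gamma$ is itself interlocked, and it admits such a mechanism that satisfies \textup{(A3)} and has outputs in $\E_\gamma$.
\end{theorem}

\begin{proof}
Given such a mechanism, the regions $R_\ell$ coincide by (A4).
They are nonempty, because $M$ is not constant by (U).
Proposition~\ref{prop:shared} and (U) give $\D\subseteq\E_\gamma$.

On $\E_\gamma$ we have $\partial_i\varphi/\partial_j\varphi=(\alpha_i/\alpha_j)e^{\gamma(x_i-x_j)}$.
So the centroid rule $\alpha_i\propto\prod_\ell\alpha_{\ell,i}^{1/m}$ satisfies (A3), (U), (A4), and (C), on $\E_\gamma$ and on any subset of it.
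Rescaling $\alpha_j$ and renormalizing is a $j$-move, and such moves with $j\neq k$ connect any two weight vectors.
So $\E_\gamma$ is interlocked.
\end{proof}

Some hypothesis like interlocking is needed.
On the symmetric family $\{\varphi_{\gamma,\one/n}\mid\gamma\leq1\}$, any one pricing function determines $\gamma$, so (A3) imposes nothing and the exponents can be averaged.
\citet{feys} studies that family separately.

\subsection{The Two-Asset Case}

At $n=2$ the ratio $\partial_1\varphi/\partial_2\varphi$ determines $\varphi$, so (A3) holds for every mechanism.
The geometric mean then satisfies (A3), (U), (A4), and (C) on the full space.
The assumption $n\geq3$ is therefore necessary.

\section{The Transferred Impossibility for Prediction Markets}\label{sec:prediction}

A \emph{smooth cost function} on $n$ outcomes is a convex $C^2$ function $C\colon\R^n\to\R$ with $C(q+t\one)=C(q)+t$ and strictly positive prices $\nabla C$, taken modulo constants.
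Suppose several sponsors of a prediction market each propose one.
Say that a rule for choosing the market's cost function \emph{respects conditioning} if, for each outcome $k$, its prices conditional on $k$ not occurring depend only on the proposed prices conditional on that event.
Here prices are viewed as functions of $q$.

\begin{theorem}[Jointly Designed Prediction Markets]\label{thm:prediction}
Let $n\geq3$ and $m\geq2$.
Consider a rule that assigns a smooth cost function to every profile of smooth cost functions, is continuous for $C^2$ convergence on compact sets, and respects conditioning.
If it depends on at least two sponsors, then there is a fixed $b\in(0,\infty]$ such that every output has the form
\[
C(q)=b\log\sum_i\alpha_ie^{q_i/b},\qquad\alpha\in\simplex,
\]
read as $C(q)=\sum_i\alpha_iq_i$ when $b=\infty$.
If instead the rule is unanimous, it is a dictatorship.
\end{theorem}

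\begin{proof}
The map $\varphi(x)=-C(-x)$ is a homeomorphism from smooth cost functions onto $\T$, with $\nabla\varphi(x)=\nabla C(-x)$.
Two cost functions have the same prices conditional on $k$ not occurring exactly when their potentials are related by $\sim_k$.
So respecting conditioning is \IND.
Apply Theorems~\ref{thm:dichotomy} and~\ref{thm:arrow}.
Since the outputs lie in $\T$, we have $\gamma\leq0$, and $b=-1/\gamma$.
\end{proof}

For finite $b$ this is the logarithmic market scoring rule (LMSR) of \citet{hanson}.
Under these axioms, sponsors can jointly choose its prior, but not its liquidity parameter or its functional form.

\section{Discussion}\label{sec:discussion}

\subsection{Scope and Bounds}

The results concern fee-free $C^2$ designs with strictly positive marginal prices.
Proposition~\ref{prop:shared} uses continuity of the output's second derivatives, which is the form of (C) in \citet{feys}.
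Theorem~\ref{thm:dichotomy} is proved on the whole of $\F$ and $\T$, whereas Theorem~\ref{thm:arrow} also covers their connected open subsets.
Neither unanimity nor independence can be dropped from Theorem~\ref{thm:arrow}, by Remark~\ref{rem:both} and Section~\ref{sec:interpretation}.

\subsection{Open Questions}

\paragraph{(Q1) The rules within each alternative.}
Theorem~\ref{thm:dichotomy} does not list the non-unanimous rules of either type.
In case (b), we do not know whether $\log(\alpha_i/\alpha_j)$ must be an affine functional of the proposed log pricing functions.

\paragraph{(Q2) Discontinuous rules.}
Theorem~\ref{thm:triple} excludes anonymity without assuming continuity.
It does not describe all discontinuous rules on $\F$ that satisfy (A3) and (U).

\paragraph{(Q3) Nonsmooth designs.}
Pools assembled from concentrated-liquidity positions are typically only piecewise smooth.
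Extending the dichotomy to such outputs would require a square lemma for less regular kernels.

\end{document}
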